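\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Existence and Irregularity of Optimal States\\
for a Class of Non-Newtonian Fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed control, with a quadratic tracking cost, of the steady generalized Navier--Stokes system in a bounded open subset of $\R^n$, $n=2,3$. The exponent $\alpha(x)$ of the viscosity is only assumed measurable and bounded, with essential infimum $\alpha_0>1$, and the data may be large. The states are weak solutions satisfying the energy inequality. We prove that an optimal pair exists for every target if the controls are bounded in $L^q$ for some $q>2$, or if $\alpha_0>2n/(n+2)$. Without either condition, there is exactly one optimal pair for a generic target in $L^2$. We also show that weak states cannot be avoided. If $n=3$, the controls are unconstrained, and $\alpha$ is Lipschitz and smaller than $6/5$ on a ball, then for a generic target there is no minimizer among $C^{1,\gamma}$ states, and the optimal state is nowhere locally Lipschitz in that ball.
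\end{abstract}

\section{Introduction}

The subject of this paper is the existence, uniqueness and regularity of solutions of an optimal control problem for a steady incompressible fluid whose viscosity depends on the shear rate. The state equation is
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\dv S(Dy)+y\cdot\nabla y+\nabla p=u&\quad\mbox{in }\Omega,\\
\dv y=0&\quad\mbox{in }\Omega,\\
y=0&\quad\mbox{on }\partial\Omega,
\end{array}\right.
\end{equation}
with extra stress tensor
\[
S(\eta)=S(x,\eta)=(1+|\eta|)^{\alpha(x)-2}\eta .
\]
Here $y$ is the velocity, $Dy$ its symmetric gradient, $p$ the pressure and $u$ the control. Throughout, $\Omega\subset\R^n$ is a nonempty bounded open set, $n\in\{2,3\}$, and $\alpha$ is a measurable function with
\begin{equation}\label{alpha}
1<\alpha_0:=\operatorname*{ess\,inf}_\Omega\alpha\le\alpha(x)\le\alpha_\infty<\infty .
\end{equation}

Systems of this form describe electro-rheological fluids \cite{Ruz}. Weak solutions are known to exist for a constant exponent larger than $2n/(n+2)$ \cite{FMS}, and for a log-H\"older continuous exponent with $\alpha_0>2n/(n+2)$ \cite{DMS}; local log-H\"older continuity is treated in \cite{KR}. For $\alpha_0\le 2n/(n+2)$ the embedding of $W^{1,\alpha_0}$ into $L^2$ is no longer compact, or fails altogether. Crispo and Grisanti \cite{CG} obtained $C^{1,\gamma}$ solutions for any $\alpha_0>1$, provided that the exponent is H\"older continuous, the domain is regular and the force is small in $L^q$, $q>n$.

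Let $\nu>0$, let $y_d\in L^2(\Omega)$ be a target, and let $U\subset L^2(\Omega)$ be a closed convex set containing $0$. The choice $U=L^2(\Omega)$ is allowed. We consider the problem
\[
(P_\alpha)\qquad\left\{\begin{array}{l}
\mbox{Minimize }\ J(u,y)=\displaystyle\frac12\int_\Omega|y-y_d|^2\,dx+\frac\nu2\int_\Omega|u|^2\,dx\\[3mm]
\mbox{subject to (\ref{state}) and }u\in U,
\end{array}\right.
\]
where (\ref{state}) is understood in the weak sense, together with the energy inequality (Definition \ref{def}).

Control problems for fluids with a constant exponent are studied in \cite{Ar1,Ar2,Gu,Sl,WR}. As far as we know, these works remain in the range $\alpha\ge 3n/(n+2)$. The closest result to ours is the main theorem of Guerra, Tiago and Sequeira \cite{GTS}, which asserts that the problem has a solution when $1<\alpha\le2$. Their states are the $C^{1,\gamma}$ solutions of \cite{CG}, which are only available under the regularity and smallness conditions recalled above.

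Our first result, Theorem \ref{main}, removes these conditions. Under (\ref{alpha}) alone, $(P_\alpha)$ has a solution for every target if $U$ is bounded in some $L^q$, $q>2$, however large the bound. The same holds for arbitrary $U$ if $\alpha_0>2n/(n+2)$, which is automatic in the plane. In all cases $(P_\alpha)$ has exactly one solution for a dense $G_\delta$ set of targets. One question is left open. If $n=3$, $\alpha_0\le6/5$ and $U$ is bounded in no $L^q$ with $q>2$, we do not know whether the remaining targets have an optimal pair. For them we prove existence only after replacing the energy inequality by a bound on the dissipation.

Our second result, Theorem \ref{sing}, shows that the passage from regular to weak states is necessary. Let $n=3$ and $U=L^2(\Omega)$, and let $\alpha$ be, for example, a constant in $(1,6/5)$. Then for a generic target $J$ has no minimizer among $C^{1,\gamma}$ states, while the unique solution of $(P_\alpha)$ has a velocity which is Lipschitz on no ball. In particular, the theorem of \cite{GTS} does not hold as stated if the states are $C^{1,\gamma}$ solutions and the controls range over all of $L^2$.

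The proofs borrow several ideas. That quadratic terms may pass to the limit in spite of concentrations is the concentration-cancellation phenomenon of DiPerna and Majda \cite{DM}. Sobolev embeddings on spheres were used to extend the div-curl lemma in \cite{BCM}; see also \cite{Zh} for variable exponents. Truncating a sequence and then projecting it by a Fourier multiplier is a device of Fonseca and M\"uller \cite{FM}. The genericity argument in Theorem \ref{main} belongs to the theory of nearest points \cite{As,Ba,Ed}. Theorem \ref{sing} relies on the compactly supported Euler flow of Gavrilov \cite{Ga}, rescaled copies of which were used in \cite{CLV} to build irregular Euler flows.

Section 2 fixes the notation and lists the results that we quote. Section 3 contains the estimates for $S$. Existence and generic uniqueness are proved in Section 4, and generic irregularity in Section 5.

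\section{Notation and classical results}

We write $\|\cdot\|_m$ for the norm of $L^m$, $m'$ for the conjugate exponent, and $(f,g)$ for the integral of $f\cdot g$ or $f:g$. The same symbols are used for spaces of scalar, vector and matrix fields. Functions on $\Omega$ are extended by zero. We set
\[
\mathcal V=\{\varphi\in C_c^\infty(\Omega):\dv\varphi=0\},\qquad E(y)=\int_\Omega S(Dy):Dy\,dx .
\]
For vectors $a,b$ we put $a\odot b=\frac12(a\otimes b+b\otimes a)$ and $a\wedge b=(a_ib_j-a_jb_i)_{i<j}$. The inequalities of Poincar\'e and Korn hold in $W_0^{1,m}(\Omega)$, $1<m<\infty$, with no condition on $\partial\Omega$.

Let $T$ be the Fourier multiplier acting on symmetric matrix fields with symbol
\[
T(\xi)F=2|\xi|^{-2}\,\xi\odot(F\xi)^\perp ,
\]
where $\perp$ denotes the component orthogonal to $\xi$. This symbol is the orthogonal projection onto $\{\xi\odot a:a\cdot\xi=0\}$. It is real, even, homogeneous of degree zero and smooth for $\xi\ne0$. A direct computation gives
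\begin{equation}\label{symbol}
|\xi|^4\,F:T(\xi)F=2|\xi\wedge F\xi|^2,\qquad (I-T)Dv=\nabla^2\Delta^{-1}\dv v .
\end{equation}

\begin{lemma}[Multipliers]\label{mult}
The operators $T$ and $\nabla^2\Delta^{-1}$ are bounded on $L^m(\R^n)$, uniformly for $m$ in compact subsets of $(1,\infty)$. If $b\in C_c(\R^n)$, the commutator $[T,b]$ is compact on $L^2(\R^n)$.
\end{lemma}
\begin{proof} See \cite[Ch.~IV]{St} and \cite[Lemma 1.7]{Ta}. \end{proof}

\begin{lemma}[Bogovski\u{\i}'s operator]\label{bog}
Let $O$ be a ball or a spherical shell. There is a linear right inverse of the divergence, defined on functions with zero mean, which is bounded from $L^m(O)$ to $W_0^{1,m}(O)$ and from $W_0^{1,m}(O)$ to $W_0^{2,m}(O)$ for all $1<m<\infty$.
\end{lemma}
\begin{proof} See \cite[Section III.3]{Gal}. \end{proof}

\begin{lemma}[Asplund's theorem]\label{asp}
A continuous convex function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set.
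\end{lemma}
\begin{proof} See \cite{As}. \end{proof}

\begin{lemma}[Gavrilov's flow]\label{gav}
Let $(r,\vartheta,z)$ be cylindrical coordinates in $\R^3$ and let $d$ be the distance to the circle $\{r=1,z=0\}$. There are analytic functions $P(r,z)=\frac12d^2+O(d^3)$ and $H(t)=4t+O(t^2)$ such that
\[
X=\frac1r\big(\partial_zP\,e_r-\partial_rP\,e_z+b\,e_\vartheta\big),\qquad b=\tfrac14\sqrt{H(4P)},
\]
satisfies $X\cdot\nabla X+\nabla P=0$, $\dv X=0$ and $X\cdot\nabla P=0$ for small $d>0$.
\end{lemma}
\begin{proof} See \cite{Ga}: Section 2.1, Lemmas 3 and 4, and formula (6) with $R=1$. \end{proof}

\section{Properties of the extra stress tensor}

\begin{proposition}\label{S1}
There are $c,C>0$, depending only on $\alpha_0$ and $\alpha_\infty$, such that for all symmetric matrices $\eta,\zeta$
\begin{gather}
|\eta|^{\alpha}+|S(\eta)|^{\alpha'}\le C\,(1+S(\eta):\eta),\label{coer}\\
c\,(1+|\eta|)^{\alpha-2}|\zeta|^2\le S'(\eta)\zeta:\zeta,\qquad |S'(\eta)|\le C(1+|\eta|)^{\alpha-2},\label{ell}\\
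(S(\eta)-S(\zeta)):(\eta-\zeta)\ge c\,(1+|\eta|+|\zeta|)^{-1}|\eta-\zeta|^2 .\label{mono}
\end{gather}
\end{proposition}
\begin{proof}
Both terms on the left of (\ref{coer}) are at most $(1+|\eta|)^\alpha$, and $(1+|\eta|)^\alpha\le4S(\eta):\eta$ if $|\eta|\ge1$. The map $S$ is of class $C^1$ in $\eta$, and
\[
S'(\eta)\zeta=(1+|\eta|)^{\alpha-2}\Big(\zeta+(\alpha-2)\frac{\eta:\zeta}{|\eta|(1+|\eta|)}\,\eta\Big).
\]
The symmetric operator in parentheses has its eigenvalues between $\min(1,\alpha_0-1)$ and $\max(1,\alpha_\infty-1)$. This gives (\ref{ell}). Integrating along the segment from $\zeta$ to $\eta$ and using $\alpha-2>-1$, we obtain (\ref{mono}).
\end{proof}

\begin{proposition}\label{S2}
Let $\alpha$ be Lipschitz on a ball $B$, with $\sup_B\alpha<\beta<2$. If $v\in W^{2,2}(B)\cap W^{1,\infty}(B)$, then $S(Dv)\in W^{1,2}(B)$ and
\begin{equation}\label{divS}
|\dv S(Dv)|\le C\big((1+|Dv|)^{\beta-2}|\nabla Dv|+|Dv|^{\beta-1}\big)\quad\mbox{a.e. in }B,
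\end{equation}
with $C$ independent of $v$.
\end{proposition}
\begin{proof}
Apply the chain rule. The derivative in $\eta$ is bounded by (\ref{ell}). The derivative in $x$ is bounded by $|\nabla\alpha|\log(1+|\eta|)(1+|\eta|)^{\alpha-2}|\eta|\le C|\eta|^{\beta-1}$.
\end{proof}

\section{Main Result}

\begin{definition}\label{def}
We call $(u,y)$ a \emph{weak pair} if $u\in L^2(\Omega)$, $y\in W_0^{1,\alpha_0}(\Omega)\cap L^2(\Omega)$, $\dv y=0$, $E(y)<\infty$ and
\begin{equation}\label{weak}
(S(Dy)-y\otimes y,D\varphi)=(u,\varphi)\quad\mbox{for all }\varphi\in\mathcal V .
\end{equation}
A weak pair is \emph{admissible} if
\begin{equation}\label{energy}
E(y)\le\int_\Omega u\cdot y\,dx .
\end{equation}
An admissible pair is \emph{regular} if $y\in C^{1,\gamma}(\bar\Omega)$ for some $\gamma\in(0,1)$. We denote by $\mathcal A$ and $\mathcal R$ the sets of admissible and of regular pairs.
\end{definition}

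Problem $(P_\alpha)$ consists in minimizing $J$ over the pairs in $\mathcal A$ with $u\in U$. This set contains $(0,0)$. We neither assume nor prove that every control has a state, or that the state is unique. On a Lipschitz domain a $C^{1,\gamma}$ solution may be used as its own test function, so that $\mathcal R$ is the class of pairs considered in \cite{GTS}.

\begin{theorem}[Main Result]\label{main}
Let $n\in\{2,3\}$, let $\Omega$ be bounded and open, and let $\alpha$ be measurable and satisfy (\ref{alpha}). Let $\nu>0$ and let $U\subset L^2(\Omega)$ be closed and convex with $0\in U$.
\begin{enumerate}
\item[(a)] If $U$ is bounded in $L^q(\Omega)$ for some $q>2$, or if $\alpha_0>2n/(n+2)$, then $(P_\alpha)$ has a solution for every $y_d\in L^2(\Omega)$.
\item[(b)] Without further assumptions, there is a dense $G_\delta$ set of targets $y_d\in L^2(\Omega)$ for which $(P_\alpha)$ has exactly one solution, and every minimizing sequence converges to it strongly in $L^2\times L^2$.
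\item[(c)] Without further assumptions, for every $y_d\in L^2(\Omega)$ and every $\Lambda\ge0$, $J$ attains its minimum over the weak pairs with $u\in U$ and $E(y)\le\Lambda$. If $\Lambda\ge2\nu^{-1/2}\|y_d\|_2^2$, this minimum does not exceed the infimum of $(P_\alpha)$.
\end{enumerate}
\end{theorem}

The proof requires some preparation. Until the end of Proposition \ref{closed}, $(u_k,y_k)$ is a sequence of weak pairs with
\begin{equation}\label{bound}
\|u_k\|_2+\|y_k\|_2+E(y_k)\le C .
\end{equation}
Put $S_k=S(Dy_k)$ and $s=\alpha_\infty'>1$. By (\ref{coer}), $S_k$ is bounded in $L^s$ and $y_k$ is bounded in $W_0^{1,\alpha_0}$. After extracting a subsequence,
\begin{equation}\label{conv}
u_k\rightharpoonup u\ \mbox{ in }L^2,\qquad y_k\rightharpoonup y\ \mbox{ in }L^2\cap W_0^{1,\alpha_0},\qquad y_k\to y\ \mbox{ in }L^{\alpha_0}.
\end{equation}
By convexity $\int|Dy|^\alpha<\infty$, and so $E(y)<\infty$.

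In general $y_k$ does not converge strongly in $L^2$. It does have better compactness on hypersurfaces, and we exploit this by using test fields whose strain is carried by hypersurfaces. For $F\in L^1(\R^n)$ and a finite measure $\mu$, both matrix valued or both vector valued, let
\[
F\star\mu(x)=\int F(x+z)\cdot d\mu(z).
\]
This is defined for a.e.\ $x$, and $\|F\star\mu\|_1\le\|F\|_1|\mu|(\R^n)$.

\begin{lemma}\label{balance}
Let $\psi$ be a bounded, compactly supported, divergence free field on $\R^n$ such that $D\psi$ is a finite measure. Then, for a.e.\ $x$ with $x+\supp\psi\subset\Omega$,
\begin{equation}\label{bal}
(S_k-y_k\otimes y_k)\star D\psi(x)=u_k\star\psi(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta$ be smooth, with compact support in the open set of such $x$. Then $\eta*\psi\in\mathcal V$. By Fubini's theorem, (\ref{weak}) with $\varphi=\eta*\psi$ is (\ref{bal}) integrated against $\eta$.
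\end{proof}

\begin{proposition}\label{compact}
The sequence $TS_k$ is relatively compact in $L^1(K)$ for every compact $K\subset\Omega$.
\end{proposition}
\begin{proof}
\emph{Step 1: torques on spheres.} For a symmetric matrix field $F$ set
\[
t_\sigma F(x)=\int_{|\omega|=1}\omega\wedge F(x+\sigma\omega)\omega\,d\omega .
\]
Let $K'\subset\Omega$ be a compact neighbourhood of $K$, and let $0<\sigma<\min(1,\operatorname{dist}(K',\partial\Omega))$. For a skew matrix $\Theta$, the field $\psi(z)=\Theta z\,1_{\{|z|<\sigma\}}$ is divergence free. Its strain $D\psi$ is $-\sigma\,\Theta\omega\odot\omega$ times the surface measure of $\{|z|=\sigma\}$, where $\omega=z/|z|$. Lemma \ref{balance} gives
\[
|t_\sigma(S_k-y_k\otimes y_k)(x)|\le C\sigma^{1-n}\int_{B_\sigma(x)}|u_k|\quad\mbox{for a.e. }x\in K',
\]
and therefore
\begin{equation}\label{tor1}
\|t_\sigma(S_k-y_k\otimes y_k)\|_{L^1(K')}\le C\sigma .
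\end{equation}

Let $m(x)$ be the mean of $y_k$ on $\partial B_\sigma(x)$, and let
\[
g(x)=\int_{|\omega|=1}(|y_k|+|\nabla y_k|)(x+\sigma\omega)\,d\omega,\qquad\mbox{so that}\quad\|g\|_1\le C .
\]
The unit sphere has dimension at most two, so $W^{1,1}\subset L^2$ on it. For a.e.\ $x$ the Sobolev--Poincar\'e inequality yields
\[
\int_{|\omega|=1}|y_k(x+\sigma\omega)-m(x)|^2\,d\omega\le C\sigma^2g(x)^2 .
\]
(To justify the restriction to spheres, approximate $y_k$ by smooth fields and use Fubini's theorem.) A constant symmetric matrix, such as $m(x)\otimes m(x)$, has zero torque, because $\int\omega\otimes\omega\,d\omega$ is a multiple of the identity. Hence
\[
|t_\sigma(y_k\otimes y_k)|\le C(|m|\,\sigma g+\sigma^2g^2)\le C\sigma g^2 .
\]
Together with (\ref{tor1}), this gives $\int_{K'}|t_\sigma S_k|^{1/2}\le C\sigma^{1/2}$. On the other hand, $\|t_\sigma S_k\|_s\le C\|S_k\|_s\le C$. By H\"older's inequality between the exponents $1/2$ and $s$,
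\begin{equation}\label{tor2}
\|t_\sigma S_k\|_{L^1(K')}\le C\sigma^\theta,\qquad\theta=\frac{s-1}{2s-1}>0,
\end{equation}
uniformly in $k$.

\emph{Step 2: recovering $T$ from the torques.} Fix a nonzero radial function $h(z)=h_0(|z|)$ in $C_c^\infty(B_1)$. Put $h_\rho=\rho^{-n}h(\cdot/\rho)$ and
\[
\tau_\rho F=\rho^2\,\nabla\wedge\dv(h_\rho*F).
\]
With $\sigma=|z|$ we have $\nabla^2h=(h_0''-h_0'/\sigma)\,\omega\otimes\omega+(h_0'/\sigma)I$. The last term does not contribute to $\tau_\rho F$, since $F$ is symmetric. Thus
\[
\tau_\rho F=\int_0^1\big(h_0''(\sigma)-h_0'(\sigma)/\sigma\big)\,\sigma^{n-1}\,t_{\rho\sigma}F\,d\sigma ,
\]
and (\ref{tor2}) gives $\|\tau_\rho S_k\|_{L^1(K')}\le C\rho^\theta$ for small $\rho$. The adjoint $\tau_\rho^*$ is a convolution whose kernel is supported in $B_\rho$ and has $L^1$ norm independent of $\rho$. Consequently
\begin{equation}\label{tor3}
\|\tau_\rho^*\tau_\rho S_k\|_{L^1(K)}\le C\rho^\theta\quad\mbox{for small }\rho .
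\end{equation}

By (\ref{symbol}), the symbol of $\tau_\rho^*\tau_\rho$ is $\frac12|\rho\xi|^4\hat h(\rho\xi)^2T(\xi)$. We now use Calder\'on's reproducing formula. For a suitable constant $c_h>0$, the operator
\[
T^\delta=c_h\int_\delta^\infty\tau_\rho^*\tau_\rho\,\frac{d\rho}\rho
\]
has symbol $\lambda_\delta(\xi)T(\xi)$, where $0\le\lambda_\delta\le1$ and $\lambda_\delta(\xi)\to1$ as $\delta\to0$, for $\xi\neq0$. So $T^\delta F\to TF$ uniformly when $F\in C_c^\infty$. By duality, $T^\delta S_k\to TS_k$ as distributions, for each $k$. By (\ref{tor3}) this convergence also holds in $L^1(K)$, and
\[
\|TS_k-T^\delta S_k\|_{L^1(K)}\le C\delta^\theta\quad\mbox{for all }k .
\]
Finally, $\tau_\rho^*\tau_\rho$ has kernel $\rho^{-n}\kappa(\cdot/\rho)$ with a fixed $\kappa\in C_c^\infty$. Hence $T^\delta$ has a bounded Lipschitz kernel, and for fixed $\delta$ the sequence $T^\delta S_k$ is relatively compact in $C(K)$. It follows that $TS_k$ is totally bounded in $L^1(K)$.
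\end{proof}

For a measurable exponent, $T$ need not be bounded on $L^{\alpha(\cdot)}$. The following asymptotic estimate is enough for our purpose.

\begin{lemma}\label{modular}
There is a constant $C_*=C_*(n,\alpha_0,\alpha_\infty)$ with the following property. If $F_k$ vanishes outside $\Omega$ and $F_k\to0$ weakly$^*$ in $L^\infty$, then
\[
\limsup_k\int_\Omega|TF_k|^{\alpha(x)}dx\le C_*\limsup_k\int_\Omega|F_k|^{\alpha(x)}dx .
\]
\end{lemma}
\begin{proof}
The sequence $TF_k$ is bounded in every $L^m$, $1<m<\infty$. Let $O\subset\Omega$ be measurable and let $b\in C_c(\R^n)$. Then $\|[T,1_O-b]F_k\|_2\le C\|1_O-b\|_4$, while $[T,b]F_k\to0$ in $L^2$ by Lemma \ref{mult}. Choosing $b$ close to $1_O$ in $L^4$, we see that $[T,1_O]F_k\to0$ in $L^2$. By interpolation, this holds in every $L^m(\Omega)$, $1<m<\infty$.

Split $\Omega$ into finitely many measurable sets $O_i$ on which $|\alpha-m_i|\le\eps$, with constants $m_i\in[\alpha_0,\alpha_\infty]$. Let $C_*$ be the supremum of $\|T\|^m_{L^m\to L^m}$ over $m\in[\alpha_0,\alpha_\infty]$. Then
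\[
\sum_i\int_{O_i}|TF_k|^{m_i}=\sum_i\int_\Omega|T(1_{O_i}F_k)|^{m_i}+o(1)\le C_*\sum_i\int_{O_i}|F_k|^{m_i}+o(1).
\]
On $O_i$ we have $|t^{\alpha}-t^{m_i}|\le C\eps(1+t^{\alpha_\infty+1})$ for $t\ge0$. Replacing $m_i$ by $\alpha$ on both sides therefore produces an error $O(\eps)$, uniformly in $k$. Now let $\eps\to0$.
\end{proof}

\begin{proposition}\label{ae}
We have $Dy_k\to Dy$ in measure. Consequently $S_k\to S(Dy)$ in $L^1(\Omega)$ and $E(y)\le\liminf_kE(y_k)$.
\end{proposition}
\begin{proof}
Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, and fix $r\in(1,\alpha_0)$. Set
\[
w_k=y_k-y,\qquad A_k=\zeta Dw_k,\qquad B_k=S_k-S(Dy).
\]
Then $A_k:B_k\ge0$ and $\int(|A_k|^\alpha+|B_k|^{\alpha'})\le C$. We have $A_k=D(\zeta w_k)-\nabla\zeta\odot w_k$ and $\dv(\zeta w_k)=\nabla\zeta\cdot w_k$. So (\ref{symbol}) and (\ref{conv}) imply
\begin{equation}\label{TA}
TA_k-A_k\to0\quad\mbox{in }L^r .
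\end{equation}

For $M\in\mathbb N$ let $A_k^M=A_k1_{\{|A_k|\le M\}}$. Along a subsequence, for every $M$,
\[
A_k^M\to a^M\ \mbox{ weakly$^*$ in }L^\infty,\qquad\int|A_k^M|^\alpha\to e_M .
\]
The numbers $e_M$ increase to a finite limit $e_\infty$, so $\delta_M=e_\infty-e_M\to0$. Put $F_k^M=A_k^M-a^M$ and $G_k^M=TF_k^M$. We record three facts.

First, $\|A_k-A_k^N\|_r\le CN^{1-\alpha_0/r}$. Since $A_k\rightharpoonup0$, the same bound holds for $\|a^N\|_r$. By (\ref{TA}),
\begin{equation}\label{f1}
\limsup_k\|A_k-G_k^N\|_r\le CN^{1-\alpha_0/r}.
\end{equation}

Second, if $N>M$, then $\int|A_k^N-A_k^M|^\alpha\to e_N-e_M\le\delta_M$. By convexity, also $\int|a^N-a^M|^\alpha\le\delta_M$. Lemma \ref{modular} gives $\limsup_k\int_\Omega|G_k^N-G_k^M|^\alpha\le C\delta_M$. By Young's inequality, for every $\eps>0$,
\begin{equation}\label{f2}
\limsup_k\int_\Omega|B_k|\,|G_k^N-G_k^M|\le\eps+C_\eps\delta_M .
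\end{equation}

Third, $F_k^M$ is supported in $\supp\zeta$ and tends to zero weakly$^*$ in $L^\infty$. By Proposition \ref{compact},
\begin{equation}\label{f3}
(B_k,G_k^M)=(TB_k,F_k^M)\to0 .
\end{equation}

Let $\Omega_k^L=\{x\in\Omega:|Dy_k|+|Dy|\le L\}$. Then $|\Omega\setminus\Omega_k^L|\le C/L$, and $|B_k|\le C_L$ on $\Omega_k^L$. We write
\begin{align*}
\int_{\Omega_k^L}B_k:A_k={}&\int_{\Omega_k^L}B_k:(A_k-G_k^N)+\int_{\Omega_k^L}B_k:(G_k^N-G_k^M)\\
&+(B_k,G_k^M)-\int_{\Omega\setminus\Omega_k^L}B_k:G_k^M .
\end{align*}
The last integral is at most $\|B_k\|_s\|G_k^M\|_{2s'}(C/L)^{1/(2s')}$ in absolute value. From (\ref{f1})--(\ref{f3}),
\[
\ell(L):=\limsup_k\int_{\Omega_k^L}B_k:A_k\le C_LN^{1-\alpha_0/r}+\eps+C_\eps\delta_M+C_ML^{-1/(2s')} .
\]
The function $\ell$ is nonnegative and nondecreasing. Letting $N\to\infty$, $L\to\infty$, $M\to\infty$ and $\eps\to0$, in this order, we find $\ell\equiv0$.

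By (\ref{mono}), $\int_{\Omega_k^L}\zeta|Dw_k|^2\to0$ for each $L$. Hence $Dw_k\to0$ in measure on $\{\zeta=1\}$. The argument applies to every subsequence and every $\zeta$, which proves the first assertion. The other two follow from Vitali's theorem and Fatou's lemma.
\end{proof}

\begin{proposition}\label{closed}
The limit $(u,y)$ in (\ref{conv}) is a weak pair.
\end{proposition}
\begin{proof}
Only (\ref{weak}) remains to be checked. Let $e$ be a unit vector and let $f_k(t)$ be the $L^2$ norm of $w_k=y_k-y$ on the hyperplane $\{x\cdot e=t\}$. On a ball of dimension $n-1\le2$, the embedding $W^{1,\alpha_0}\subset L^2$ is compact, because $\alpha_0>1$. Ehrling's inequality on each hyperplane gives, for every $\eps>0$,
\[
\int_\R f_k^{\alpha_0}\,dt\le\eps\|\nabla w_k\|_{\alpha_0}^{\alpha_0}+C_\eps\|w_k\|_{\alpha_0}^{\alpha_0}.
\]
Thus $f_k\to0$ in $L^{\alpha_0}(\R)$, and a.e.\ along a subsequence.

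Let $\varphi\in\mathcal V$, and choose $\delta>0$ with $\supp\varphi+\bar B_{2\delta}\subset\Omega$. Take a uniform simplicial mesh of $\R^n$ of diameter $h<\delta$. Let $\psi_h$ be the lowest order Raviart--Thomas interpolant of $\varphi$ \cite[Ch.~2]{BBF}. On each simplex it has the form $a+bx$, with $a\in\R^n$ and $b\in\R$, and it has the same flux as $\varphi$ through each face. Since $\dv\varphi=0$, we have $b=0$. Thus $\psi_h$ is piecewise constant, with continuous normal components, and it is divergence free. It is supported within distance $h$ of $\supp\varphi$, and it tends to $\varphi$ uniformly as $h\to0$.

Fix $h$. Identity (\ref{bal}) holds with $\psi=\psi_h$ for a.e.\ $x\in B_\delta$. The measure $D\psi_h$ has bounded density on finitely many flat faces. By the first paragraph, along a subsequence and for a.e.\ $x$, $y_k\to y$ in $L^2$ on each of these faces translated by $x$. Hence
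\[
(y_k\otimes y_k)\star D\psi_h\to(y\otimes y)\star D\psi_h\quad\mbox{a.e.}
\]
Moreover $S_k\star D\psi_h\to S(Dy)\star D\psi_h$ in $L^1$ by Proposition \ref{ae}, and $u_k\star\psi_h\to u\star\psi_h$ pointwise. So $(u,y)$ satisfies (\ref{bal}) with $\psi=\psi_h$, a.e.\ in $B_\delta$.

Since $y\in L^2$, we may integrate this identity against $\eta\in C_c^\infty(B_\delta)$. We obtain (\ref{weak}) for the test function $\eta*\psi_h$. Letting $h\to0$, and then letting $\eta$ tend to the Dirac mass, we obtain it for $\varphi$.
\end{proof}

We are now in a position to prove the theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Let $(u_k,y_k)$ be a minimizing sequence for $(P_\alpha)$ or for the problem in (c). The cost bounds $u_k$ and $y_k$ in $L^2$. The dissipation $E(y_k)$ is bounded by $\|u_k\|_2\|y_k\|_2$ in the first case and by $\Lambda$ in the second. Thus (\ref{bound}) holds. By Propositions \ref{ae} and \ref{closed}, a subsequence converges as in (\ref{conv}) to a weak pair $(u,y)$ with
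\begin{equation}\label{lsc}
u\in U,\qquad E(y)\le\liminf_kE(y_k),\qquad J(u,y)\le\lim_kJ(u_k,y_k).
\end{equation}

(c) The existence of a minimizer follows from (\ref{lsc}). An admissible pair $(v,z)$ with $J(v,z)\le J(0,0)$ satisfies $\|z\|_2\le2\|y_d\|_2$ and $\|v\|_2\le\nu^{-1/2}\|y_d\|_2$. So $E(z)\le2\nu^{-1/2}\|y_d\|_2^2$, which gives the second assertion.

(a) By (\ref{lsc}), the limit satisfies (\ref{energy}), and hence solves $(P_\alpha)$, as soon as
\begin{equation}\label{work}
\int_\Omega u_k\cdot y_k\,dx\to\int_\Omega u\cdot y\,dx .
\end{equation}
If $\alpha_0>2n/(n+2)$, then $y_k\to y$ strongly in $L^2$ and (\ref{work}) holds. In all cases $y_k\to y$ strongly in $L^m$ for $m<2$, by (\ref{conv}) and interpolation. Taking $m=q'$ gives (\ref{work}) when $U$ is bounded in $L^q$.

(b) Define
\[
\Phi(y_d)=\tfrac12\|y_d\|_2^2-\inf(P_\alpha)=\sup_{(v,z)\in\mathcal A,\ v\in U}\Big(\int_\Omega z\cdot y_d\,dx-\tfrac12\|z\|_2^2-\tfrac\nu2\|v\|_2^2\Big).
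\]
This function is convex, and $0\le\Phi(y_d)\le\frac12\|y_d\|_2^2$, so it is continuous. By Lemma \ref{asp} it is Fr\'echet differentiable on a dense $G_\delta$ set. Let $y_d$ belong to this set and let $\bar y$ be the derivative at $y_d$.

Take any minimizing sequence and put $\eps_k=J(u_k,y_k)-\inf(P_\alpha)$. For $f\in L^2$ we have $\Phi(y_d+f)\ge\Phi(y_d)-\eps_k+\int y_k\cdot f$. Taking the supremum over $\|f\|_2=t$ gives
\[
t\,\|y_k-\bar y\|_2\le o(t)+\eps_k ,
\]
with $o(t)$ independent of $k$. Letting $k\to\infty$ and then $t\to0$, we find $y_k\to\bar y$ strongly in $L^2$. Thus (\ref{work}) holds, and $(u,\bar y)$ solves $(P_\alpha)$ for every weak cluster point $u$ of $(u_k)$.

Applied to constant sequences, this shows that every solution has state $\bar y$. The set of $u\in U$ with $(u,\bar y)\in\mathcal A$ is convex and $J(\cdot,\bar y)$ is strictly convex, so the optimal control $\bar u$ is unique as well. Hence $u_k\rightharpoonup\bar u$. The convergence of the cost gives $\|u_k\|_2\to\|\bar u\|_2$, and so $u_k\to\bar u$ strongly.
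\end{proof}

\section{Irregularity of the Optimal State}

\begin{theorem}\label{sing}
In the setting of Theorem \ref{main}, let $n=3$ and $U=L^2(\Omega)$. Assume that $\alpha$ is locally Lipschitz and $\alpha<6/5$ on a nonempty open set $\Omega_0\subset\Omega$. Then, for each $\nu>0$, there is a dense $G_\delta$ set of targets $y_d\in L^2(\Omega)$ for which:
\begin{enumerate}
\item[(a)] $J$ has no minimizer in the class $\mathcal R$ of regular pairs;
\item[(b)] $(P_\alpha)$ has exactly one solution, and its state is not Lipschitz on any ball contained in $\Omega_0$.
\end{enumerate}
\end{theorem}

The reason is that, below $6/5$, a small vortex ring of given kinetic energy can be maintained by a force of arbitrarily small $L^2$ norm. We shall insert such a ring into any state that is Lipschitz on a ball.

Fix a ball $B$ with $\bar B\subset\Omega_0$, and a number $\beta$ with $\max_{\bar B}\alpha<\beta<6/5$. We take the centre of $B$ as the origin, and we write
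\[
\mathcal N(v)=-\dv S(Dv)+v\cdot\nabla v .
\]

\begin{lemma}\label{H2}
If $(u,y)$ is a weak pair and $y\in W^{1,\infty}(B)$, then $y\in W^{2,2}(B_R)$ for small $R$.
\end{lemma}
\begin{proof}
Let $\bar B_{3R}\subset B$ with $R\le1$. Let $v=(y(\cdot+he)-y)/h$, where $|e|=1$ and $0<h<R$. In $B_{2R}$ the field $v$ is divergence free and bounded independently of $h$. By (\ref{ell}) and the Lipschitz continuity of $\alpha$, the corresponding difference quotient of $S(Dy)$ equals $\mathbb A\,Dv+F$. Here $\mathbb A$ and $F$ are bounded and $\mathbb A$ is positive definite, all uniformly in $h$. Since $u-y\cdot\nabla y\in L^2(B)$, (\ref{weak}) gives
\[
|(\mathbb A\,Dv,D\varphi)|\le C\|\nabla\varphi\|_2\le C\|D\varphi\|_2
\]
for all divergence free $\varphi\in W_0^{1,2}(B_{2R})$.

Let $R\le t<t'\le2R$. Choose a cutoff $\eta\in C_c^\infty(B_{t'})$ with $0\le\eta\le1$, $\eta=1$ on $B_t$ and $|\nabla\eta|\le C/(t'-t)$. Take $\varphi=\eta v-b$, where $b\in W_0^{1,2}(B_{t'})$ solves $\dv b=\nabla\eta\cdot v$ as in Lemma \ref{bog}. Then $\|D\varphi-\eta Dv\|_2\le C/(t'-t)$. With $m(t)=\|Dv\|_{L^2(B_t)}$ we obtain
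\[
m(t)^2\le C\,\frac{1+m(t')}{t'-t},\qquad\mbox{whence}\qquad m(t)\le\tfrac12m(t')+\frac C{t'-t}.
\]
The standard iteration lemma \cite[Ch.~V, Lemma 3.1]{Gi} bounds $m(R)$ independently of $h$. So $Dy\in W^{1,2}(B_R)$. The second derivatives of $y$ are linear combinations of first derivatives of $Dy$, and the lemma follows.
\end{proof}

The viscosity is small only where the shear rate is large, so we need fields whose strain does not vanish too much. For a field $Z$ of class $C^2$, let
\[
\mathcal I(Z)=\int_{\{DZ\ne0\}}|DZ|^{2\beta-4}|\nabla DZ|^2\,dx .
\]

\begin{lemma}\label{fields}
\begin{enumerate}
\item[(i)] There are a divergence free $W\in C_c^2(B_1)$ and a function $\Pi\in C_c^1(B_1)$ with $W\cdot\nabla W+\nabla\Pi=0$, $\|W\|_2=1$ and $\mathcal I(W)<\infty$.
\item[(ii)] For each $a\in\R^3$ there is a divergence free $Y\in C^2(\R^3)$ with $Y=0$ in $B_1$, $Y=a$ outside $B_2$, and $\mathcal I(Y)<\infty$.
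\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $j$ with $j(\beta-1)\ge2$. In particular $j>10$.

(i) We use the notation of Lemma \ref{gav}. The vectors $e=\nabla d$, $e'=(z\,e_r-(r-1)e_z)/d$ and $e_\vartheta$ are orthonormal. The part $r^{-1}(\partial_zP\,e_r-\partial_rP\,e_z)$ of $X$ equals $z\,e_r-(r-1)e_z$ up to a smooth field of order $d^2$. Its symmetric gradient is therefore $O(d)$. The remaining part is $(b/r^2)\,re_\vartheta$, where $D(re_\vartheta)=0$, $b=2^{-1/2}d+O(d^2)$ and $\nabla b=2^{-1/2}e+O(d)$. Hence
\[
DX=2^{-1/2}\,e\odot e_\vartheta+O(d),\qquad d^{-2}\,\nabla P\odot X=e\odot e'+2^{-1/2}\,e\odot e_\vartheta+O(d).
\]
So, for small $\delta>0$, the matrices $DX$ and $\nabla P\odot X$ are linearly independent at every point of the compact toroidal shell $\{\delta\le P\le2\delta\}$.

Following \cite{Ga}, we cut off $X$ by a function of $P$. Put $\mu=(P-\delta)(2\delta-P)$, and let $W=\mu^jX$ on the shell and $W=0$ elsewhere. Since $X\cdot\nabla P=0$, we have $\dv W=0$ and $W\cdot\nabla W=-\mu^{2j}\nabla P$ on the shell. This is $-\nabla\Pi$ for a function $\Pi$ which is constant inside the shell and zero outside it. On the shell,
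\[
DW=\mu^jDX+j\mu^{j-1}(3\delta-2P)\,\nabla P\odot X .
\]
By linear independence and compactness, $|DW|\ge c\mu^j$. Also $|\nabla DW|\le C\mu^{j-2}$. The integrand of $\mathcal I(W)$ is thus at most $C\mu^{2j(\beta-1)-4}$, which is bounded. A dilation and a multiplication by a constant complete the construction.

(ii) By homogeneity we may assume $|a|=1$. Write $t=|x|$, $\omega=x/t$ and $a=a_\omega\omega+a_\perp$, with $a_\perp\cdot\omega=0$. Let $\mu=(t-1)(2-t)$. Define $f$ by $f=0$ for $t\le1$, $f=1$ for $t\ge2$, and $t^2f'=c_j\mu^j$ in between, with the appropriate constant $c_j>0$. Set
\[
Y=\tfrac12\curl\big(f(t)\,a\times x\big)=fa+\tfrac12tf'a_\perp .
\]
Using $\nabla a_\omega=a_\perp/t$ and $\nabla\omega=(I-\omega\otimes\omega)/t$, we compute
\[
DY=\tfrac12f'a_\omega\,(3\omega\otimes\omega-I)+\frac{(t^2f')'}{2t}\,\omega\odot a_\perp .
\]
The two terms are orthogonal. Since $|a_\perp|\ge1-|a_\omega|$, for $1<t<2$ we get
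\[
|DY|\ge c\mu^j\big(|a_\omega|+|t-\tfrac32|\big),\qquad|\nabla DY|\le C\mu^{j-2}.
\]
In spherical coordinates with axis $a$, it follows that
\[
\mathcal I(Y)\le C\int_1^2\!\!\int_{-1}^1\big(|a_\omega|+|t-\tfrac32|\big)^{2\beta-4}\,da_\omega\,dt .
\]
This is finite because $2\beta-4>-2$.
\end{proof}

Set $W_\rho=\rho^{-3/2}W(\cdot/\rho)$ and $\Pi_\rho=\rho^{-3}\Pi(\cdot/\rho)$. Then $\|W_\rho\|_2=1$, while $\|W_\rho\|_1\to0$ and $W_\rho\rightharpoonup0$ in $L^2$ as $\rho\to0$.

\begin{proposition}\label{insert}
Let $\mathcal C$ be $\mathcal A$ or $\mathcal R$. Let $(u,y)\in\mathcal C$ with $y\in W^{1,\infty}(B)$, and let $\eps>0$. For small $\rho$ there are pairs $(u_\rho,y_\rho)\in\mathcal C$ such that
\[
\|u_\rho-u\|_2+\|y_\rho-y-\eps W_\rho\|_2\to0\quad\mbox{as }\rho\to0 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: making the flow uniform near the origin.} Let $a=y(0)$. Let $\chi\in C_c^\infty(B_3)$ be equal to $1$ near $\bar B_2$. The fields $\hat y_\rho(z)=(y(\rho z)-a)/\rho$ are divergence free and bounded in $W^{1,\infty}(B_3)$. So $\nabla\chi\cdot\hat y_\rho$ has zero mean on the shell $B_3\setminus\bar B_2$. By Lemma \ref{bog} it is the divergence of a field $b_\rho$ which is bounded in $W_0^{2,m}$ of this shell, for every $m<\infty$. In particular $b_\rho$, extended by zero, is bounded in $C^{1,\gamma}$ for every $\gamma<1$. Define
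\[
v_\rho=y-\chi(\cdot/\rho)(y-a)+\rho\,b_\rho(\cdot/\rho).
\]
This field is divergence free, equals $a$ on $B_{2\rho}$, and equals $y$ outside $B_{3\rho}$. It is bounded in $W^{1,\infty}(B)$, and by Lemma \ref{H2}
\[
\|\nabla^2v_\rho\|_{L^2(B_{3\rho})}\le C\|\nabla^2y\|_{L^2(B_{3\rho})}+C\rho^{1/2}\to0 .
\]
By (\ref{divS}),
\begin{equation}\label{s1}
\|\mathcal N(v_\rho)\|_{L^2(B_{3\rho})}+\|\mathcal N(y)\|_{L^2(B_{3\rho})}\to0 .
\end{equation}

\emph{Step 2: inserting the ring.} Let $Y$ be given by Lemma \ref{fields} and let $Y_\rho=Y(\cdot/\rho)$. Define
\[
y_\rho=v_\rho+Y_\rho-a+\eps W_\rho,\qquad
u_\rho=u+1_{B_{3\rho}}\big(\mathcal N(y_\rho)-\mathcal N(y)+\eps^2\nabla\Pi_\rho\big).
\]
Thus $y_\rho$ equals $\eps W_\rho$ on $B_\rho$, $Y_\rho$ on $B_{2\rho}\setminus B_\rho$, and $v_\rho$ elsewhere. The difference $y_\rho-y-\eps W_\rho$ is uniformly bounded and vanishes outside $B_{3\rho}$, so it tends to zero in $L^2$.

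Let $Z$ be $Y$ or $W$, and let $\lambda>0$. Since $\mathcal I(Z)<\infty$ and $\nabla DZ=0$ a.e.\ on $\{DZ=0\}$, (\ref{divS}) gives
\[
\big\|\dv S\big(D(\lambda Z(\cdot/\rho))\big)\big\|_{L^2(B_{2\rho})}\le C(\lambda/\rho)^{\beta-1}\rho^{1/2}.
\]
Taking $Z=Y$ and $\lambda=1$, and estimating the convective term directly, we get
\begin{equation}\label{s2}
\|\mathcal N(Y_\rho)\|_{L^2(B_{2\rho})}\le C\big(\rho^{3/2-\beta}+\rho^{1/2}\big).
\end{equation}
For $Z=W$ and $\lambda=\eps\rho^{-3/2}$, the convective term is cancelled by the pressure, and
\begin{equation}\label{s3}
\|\mathcal N(\eps W_\rho)+\eps^2\nabla\Pi_\rho\|_{L^2(B_\rho)}\le C\eps^{\beta-1}\rho^{(6-5\beta)/2}.
\end{equation}
Since $\beta<6/5$, (\ref{s1})--(\ref{s3}) show that $u_\rho\to u$ in $L^2$.

\emph{Step 3: admissibility.} Both $y$ and $y_\rho$ belong to $W^{2,2}\cap W^{1,\infty}$ on $B_{4\rho}$, and they coincide outside $B_{3\rho}$. An integration by parts shows that $(u_\rho,y_\rho)$ is a weak pair. On $B_{4\rho}$ we have $u=\mathcal N(y)+\nabla p$ for some $p\in W^{1,2}(B_{4\rho})$, and therefore
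\[
S(Dy):Dy-u\cdot y=\dv\big(S(Dy)y-(p+\tfrac12|y|^2)y\big).
\]
The same identity holds for $(u_\rho,y_\rho)$ with pressure $p+\eps^2\Pi_\rho$. The two fields under the divergence agree near $\partial B_{4\rho}$. Hence
\[
E(y_\rho)-\int_\Omega u_\rho\cdot y_\rho\,dx=E(y)-\int_\Omega u\cdot y\,dx\le0 .
\]
Finally, if $y\in C^{1,\gamma}(\bar\Omega)$, then $y_\rho\in C^{1,\gamma}(\bar\Omega)$ with the same $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sing}]
Let $\mathcal C$ be $\mathcal A$ or $\mathcal R$. Write $J_f$ for the cost with target $f$, and put $V(f)=\inf_{\mathcal C}J_f$. The function $\sqrt{2V}$ is $1$-Lipschitz on $L^2$, since it is the distance from $(0,f)$ to $\mathcal C$ in the norm $(\nu\|u\|_2^2+\|y\|_2^2)^{1/2}$.

For $L\in\mathbb N$, let $\mathcal Z(\mathcal C,B,L)$ be the set of targets $f$ for which $J_f$ has a minimizer over $\mathcal C$ whose state satisfies $\|y\|_{W^{1,\infty}(B)}\le L$. We claim that $\mathcal Z=\mathcal Z(\mathcal C,B,L)$ is nowhere dense.

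Suppose not. Then there are $f\in\mathcal Z$ and $\eps>0$ such that the closed ball of radius $\eps$ about $f$ lies in the closure of $\mathcal Z$. Let $(u,y)$ be a minimizer for $f$ as in the definition of $\mathcal Z$, and let $f_\rho=f+\eps W_\rho$. By Proposition \ref{insert},
\begin{equation}\label{up}
V(f_\rho)\le J_{f_\rho}(u_\rho,y_\rho)=V(f)+o(1)\quad\mbox{as }\rho\to0 .
\end{equation}

On the other hand, choose $g_\rho\in\mathcal Z$ with $\|g_\rho-f_\rho\|_2\le\rho$. Let $(\tilde u_\rho,z_\rho)$ be a minimizer for $g_\rho$ with $|z_\rho|\le L$ on $B$. These pairs are bounded in $L^2\times L^2$. Moreover $\int(z_\rho-f)\cdot W_\rho\to0$, because $\|W_\rho\|_1\to0$ and $W_\rho\rightharpoonup0$. Therefore
\begin{align*}
V(f_\rho)&=V(g_\rho)+o(1)=J_{f_\rho}(\tilde u_\rho,z_\rho)+o(1)\\
&=J_f(\tilde u_\rho,z_\rho)+\tfrac12\eps^2+o(1)\ge V(f)+\tfrac12\eps^2+o(1).
\end{align*}
This contradicts (\ref{up}) and proves the claim.

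Now remove from the set of Theorem \ref{main}(b) the closures of all the sets $\mathcal Z(\mathcal C,B,L)$. Here $\mathcal C\in\{\mathcal A,\mathcal R\}$, $L\in\mathbb N$, and $B$ runs over the balls with rational centre and radius whose closure lies in $\Omega_0$. By Baire's theorem, what remains is a dense $G_\delta$ set. For a target in this set, no minimizer over $\mathcal A$ or over $\mathcal R$ has a state which is Lipschitz on a ball of $\Omega_0$. Together with Theorem \ref{main}(b), this proves (b). Since regular states are Lipschitz on every such ball, it also proves (a).
\end{proof}

The same proof gives Theorem \ref{sing}(a) when $\gamma$ is fixed in advance in the definition of $\mathcal R$, because Proposition \ref{insert} preserves $\gamma$.

\end{document}
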